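# On Refuting Conditional Independence with One Extra Record

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Pearl (2014) gave three syntactic conditions under which a conditional independence statement can be tested when data are missing. We prove their theorem by a single construction: take complete data in which all variables are independent, and add one record. However its blanks are filled in, this record enters exactly one of the four factors in the equation that defines conditional independence, so the equation fails. The argument needs much less than the three conditions. It shows that every conditional independence statement is testable unless its two sides are a single variable and that variable's own missingness mechanism, and this exception is exact. We also derive the other three theorems of their paper.

## 1 Introduction

Inference from incomplete data rests on assumptions about why entries are lost. These assumptions are often stated as conditional independencies (CIs) and displayed in a missingness graph (Mohan et al., 2013). Mohan and Pearl (2014) asked which of them the incomplete data can refute. Their main result, Theorem 1 of that paper, is a sufficient criterion based on where the missingness mechanisms appear in the statement.

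Their argument, the only one we know for this theorem, writes the CI as an equality of two ratios and uses the three conditions to check that both numerators and both denominators are observable. It is brief, but it leaves to the reader the step that the definition of testability requires, which is to produce a refuting dataset. We show that this step can be done first and makes the rest unnecessary. Our proof does not track which probabilities are observable and uses no graphoid axioms. It needs neither their second condition nor any hypothesis about the conditioning set.

The criterion is known not to be necessary. Mohan and Pearl themselves tested a marginal independence by inequalities, and Nabi and Bhattacharya (2023) obtained further tests, within particular models, from Verma constraints. Restrictions implied by statements of the form $A \perp\!\!\!\perp R_W \mid W$ were studied by d'Haultfœuille (2010) and Sjölander and Hägg (2025). The closest precedent we know for our construction is Example 3 of Simas et al. (2026), which refutes one such statement with a numerical table whose complete cases are independent. Saki and Faghihi (2026) similarly use tables with one dependent pair to force connections in a graph that fits all observed data. What we add is one construction that serves for every testable statement and every conditioning set.

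Section 2 fixes the definitions. Section 3 gives the construction and proves the main theorem. Section 4 shows that the statements the construction misses cannot be tested at all. Sections 5 and 6 recover the results of Mohan and Pearl on substantive variables and on MCAR and MAR.

## 2 Preliminaries: Missingness and Testability

Let $V=V_o\cup V_m$ be a finite set of *substantive* variables, those in $V_o$ fully observed and those in $V_m$ partially observed. Variables are discrete and have at least two values, two of which we label 0 and 1. Each $W\in V_m$ has a binary *mechanism* $R_W$, and in place of $W$ we see

$$
W^*=\begin{cases}W&\text{if } R_W=0,\\ m&\text{if } R_W=1,\end{cases}\tag{1}
$$

where $m$ marks a blank. The set of all mechanisms is $R$. For $X\subseteq V\cup R$, we write $R_X$ for the set of mechanisms of the variables in $X\cap V_m$, and $X=0$ for the event that every member of $X$ is 0.

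Equation (1) turns an assignment to $V\cup R$ into a *record*, that is, a value of $(V_o,V^*,R)$. The assignment is called a *completion* of that record. In the same way, (1) turns an *underlying* distribution $P(V,R)$ into a *manifest* distribution $P^*(V_o,V^*,R)$, and we then say that $P$ is *compatible* with $P^*$.

In a statement $X\perp\!\!\!\perp Y\mid Z$, the sets $X,Y,Z\subseteq V\cup R$ are, as usual, pairwise disjoint, with $X$ and $Y$ nonempty. The statement holds in $P$ if

$$
P(x,y,z)\,P(z)=P(x,z)\,P(y,z)\quad\text{for all }x,y,z. \tag{2}
$$

When $Z$ is empty, $z$ denotes the sure event.

**Definition 1** (Testability; Mohan and Pearl, 2014). *A CI statement is testable if there is a manifest distribution, strictly positive on complete records, such that the statement fails in every compatible underlying distribution.*

The graph serves only to supply the statement, so we shall not need it again.

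## 3 Testability of CI Statements

The following example shows the idea.

**Example 1.** Let $A\in V_o$ and $W\in V_m$ be binary. Consider the statement $A\perp\!\!\!\perp R_W\mid W$ and the five equally weighted records in Table 1.

| Record | $A$ | $W^*$ | $R_W$ |
|---|---|---|---|
| 1 | 0 | 0 | 0 |
| 2 | 0 | 1 | 0 |
| 3 | 1 | 0 | 0 |
| 4 | 1 | 1 | 0 |
| 5 | 1 | $m$ | 1 |

*Table 1: Independent complete records, and one more.*

We cannot tell which stratum $W=w$ contains the fifth record, but we do not need to. Any stratum that receives some of its weight has $P(A=1\mid w,R_W=1)=1$ and $P(A=1\mid w,R_W=0)=\tfrac12$. The statement is therefore refuted.

**Theorem 1.** *The statement $X\perp\!\!\!\perp Y\mid Z$ is testable if there are $A\in X$ and $B\in Y$ such that neither is the mechanism of the other.*

*Proof.* Let $Q$ be a distribution in which all mechanisms are 0 and the substantive variables are mutually independent with full support. Being a product distribution, $Q$ satisfies (2). Let $\rho$ be the record produced by setting $A=B=1$ and everything else in $V\cup R$ to 0. Neither of $A,B$ hides the other, so $\rho$ displays $A=B=1$. Take the manifest distribution that mixes $Q$ and $\rho$ with equal weights.

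Since $Q$ hides nothing, every compatible $P$ equals $\frac12(Q+T)$, where $T$ is a distribution on the completions of $\rho$. Choose $z$ with $T(z)>0$, and put $x=0$, $y=0$. As $T$ gives no weight to $X=0$ or to $Y=0$, it enters (2) only through $P(z)$. Hence

$$
P(x,y,z)P(z)-P(x,z)P(y,z)=\tfrac14\,Q(x,y,z)\,T(z).
$$

Every mechanism in $Z$ is 0 in $\rho$, so $(x,y,z)$ sets no mechanism to 1. Thus $Q(x,y,z)>0$, and (2) fails. □

### 3.1 Directly testable statements

Mohan and Pearl call a statement *directly testable* when its testability can be certified from the positions of the variables and their mechanisms, with no search through its implications. The hypothesis of Theorem 1 is such a certificate, and their conditions imply it.

**Theorem 2** (Mohan and Pearl, 2014, Theorem 1). *The statement $X\perp\!\!\!\perp Y\mid Z$ is directly testable if*

1. $Y\not\subseteq R_X\cup R_Z$,
2. $R_X\subseteq X\cup Y\cup Z$, *and*
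3. $R_Y\cup R_Z\subseteq Y\cup Z$.

*Proof.* By condition 1, some $B\in Y$ lies outside $R_X$. By condition 3, every $A\in X$ lies outside $R_Y$. Apply Theorem 1. □

This completes the proof of the main theorem. One might also read "directly" as promising an equation between observable probabilities, such as the one in the original argument. The same dataset settles that reading too, and only here is condition 2 used.

**Corollary 1.** *Under conditions 1–3, the statement implies an equation between manifest probabilities that is violated by a dataset of the form used in Theorem 1.*

*Proof.* Take $B\in Y\setminus(R_X\cup R_Z)$. If $B=R_W$ for some $W\in Y$, take $B=W$ instead, so that also $B\notin R_Y$. With $C=(Y\cup Z)\setminus\{B\}$, equation (2) implies

$$
P(X{=}0,B{=}0,C{=}0)\,P(B{=}1,C{=}0)=P(X{=}0,B{=}1,C{=}0)\,P(B{=}0,C{=}0).\tag{3}
$$

This is Mohan and Pearl's equation with denominators cleared. We have $R_X\subseteq X\cup C$ and $R_Y\cup R_Z\subseteq C$. So each of the four events sets to 0 the mechanism of every partially observed variable it mentions, and its probability is manifest.

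Build $\rho$ from $B$ and any $A\in X$. Then $Q$ satisfies (3), while $\rho$ lies in the second event only. In their mixture, the two sides differ by $\frac14Q(X{=}0,B{=}0,C{=}0)>0$. □

**Remark.** In our dataset, some partially observed variables may never be missing. This can be avoided. A violation of (3) persists when we mix in a small amount of a strictly positive manifest distribution. For finite ranges the same is true of every refutation, by a compactness argument also used by Simas et al. (2026). The distributions satisfying (2) form a compact set, so their manifest distributions form a closed set, and the refuting ones form an open set.

## 4 The Only Impediment to Testability

In Theorem 1, the extra record must display both $A=1$ and $B=1$. This is impossible when one of them hides the other. If no other pair is available, no dataset will do.

**Theorem 3.** *The statement $X\perp\!\!\!\perp Y\mid Z$ is untestable if and only if its two sides are $\{W\}$ and $\{R_W\}$ for some $W\in V_m$.*

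*Proof.* Suppose the statement is untestable. By Theorem 1, every pair in $X\times Y$ consists of a variable and its mechanism, in some order. Each member of $V\cup R$ has at most one such partner, so $X$ and $Y$ are singletons of the stated form.

Conversely, take any manifest distribution, and obtain a compatible $P_0$ by filling every blank with 0. Draw an assignment from $P_0$, and let $z$ be its value of $Z$. If $R_W=1$ and $P_0(z,R_W=0)>0$, replace $W$ by a fresh draw from $P_0(W\mid z,R_W=0)$.

Only a hidden entry has changed, so the resulting distribution is compatible. The values of $Z$ and $R_W$ are untouched. In each stratum $z$, either $R_W$ is constant or $W$ has the same distribution under both values of $R_W$. Hence $W\perp\!\!\!\perp R_W\mid Z$ holds. □

The second half of this proof is the imputation argument of Mohan and Pearl (2014, Theorem 2), who assumed $Z\subseteq V_o\cup R$. Filling the other blanks first removes that assumption.

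## 5 Testability of Independence between Substantive Variables

Let $X\in V_o$ and $Y\in V_m$ be single binary variables. Mohan and Pearl obtained a rejection rule for $X\perp\!\!\!\perp Y$ by intersecting a line with the four sides of a rectangle. The familiar worst-case bounds for a missing outcome (Manski, 2003) give it more quickly. Define the manifest quantities

$$
\begin{aligned}
p&=P(X{=}1), & a&=P(X{=}1,Y{=}1,R_Y{=}0), & u&=P(X{=}1,R_Y{=}1),\\
q&=P(X{=}0), & b&=P(X{=}0,Y{=}1,R_Y{=}0), & v&=P(X{=}0,R_Y{=}1),
\end{aligned}
$$

and let $k=p(a+b)-a=pb-qa$. Positivity on complete records gives $p,q>0$.

**Theorem 4** (Mohan and Pearl, 2014, Theorem 3). *The statement $X\perp\!\!\!\perp Y$ is testable, and it is refuted whenever all of the following fail:*

$$
0\le \frac{-k}{p}\le v,\qquad 0\le\frac kq\le u,\qquad 0\le\frac{k+pv}{q}\le u,\qquad 0\le\frac{qu-k}{p}\le v.
$$

*Proof.* Testability follows from Theorem 1. Suppose $X\perp\!\!\!\perp Y$, and let $t=P(Y=1)$. Then $a\le pt\le a+u$ and $b\le qt\le b+v$. Therefore $pb\le pqt\le q(a+u)$ and $qa\le pqt\le p(b+v)$, which give

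$$
-pv\le k\le qu.
$$

The first condition holds if $k\le0$, and the second holds if $k\ge0$. □

## 6 Testability of MCAR and MAR

Data are *missing completely at random* (MCAR) if $V\perp\!\!\!\perp R$. They satisfy MAR$^+$, the variable-level form of *missing at random* due to Potthoff et al. (2006), if $V_m\perp\!\!\!\perp R\mid V_o$. Each is a single CI statement, so Theorem 3 decides both.

**Corollary 2** (Mohan and Pearl, 2014, Theorem 4 and Corollary 4). *Let $V_m$ be nonempty. Then MAR$^+$ is testable exactly when $|V_m|\ge2$, and MCAR is testable exactly when $|V|\ge2$.*

*Proof.* The first statement has the exceptional form of Theorem 3 exactly when $|V_m|=1$, and the second exactly when $|V|=1$. □

## 7 Conclusions

One record added to independent complete data refutes every CI statement that can be refuted at all. This proves the criterion of Mohan and Pearl from the definitions and replaces it with a necessary and sufficient one. Their three conditions keep a separate use, since they guarantee a test in the form of an equation, whereas other testable statements may impose only inequalities. Our results concern one statement at a time, and do not describe all the restrictions that the statements of a graph impose jointly.
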